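# Minimax Risk Bounds for Infinitely Divisible Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much infinite divisibility helps in estimating risks. Let $N$ samples come from an infinitely divisible (ID) distribution on $\mathbb R^K$, $K\ge3$, with total variance at most $V$ and jumps of size at most $R\le\sqrt V$. For fixed $K$, we prove that the minimax error of estimating the expected risks of all 1-Lipschitz losses simultaneously has the exact order
$$\sqrt{V/N}+R\,N^{-1/K}.$$
Thus the curse of dimensionality acts only on the size of a single jump. The empirical risk cannot exploit this: its worst-case error has order $\sqrt V N^{-1/K}$, however small $R$ is. When the dimension grows, the second term becomes $R/\sqrt{N^{2/K}-1}$, with absolute constants. No smoothness is assumed, and jumps with exponential tails are allowed. The main tool is a new covering inequality for ID distributions.

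## 1 Introduction

An infinitely divisible (ID) random vector can be split into any number of independent and identically distributed (i.i.d.) summands. Such vectors describe quantities that accumulate from many independent shocks, and the whole may be much larger than any one shock. It is natural to ask whether this structure makes learning easier.

Let $z_1,\dots,z_N\in\mathbb R^K$ be i.i.d. with distribution $P$, and let $P_N$ be their empirical distribution. A loss $f$ has expected risk $\mathrm Ef=\int f\,dP$ and empirical risk $\mathrm E_Nf=\int f\,dP_N$. Let $\mathcal F$ be the class of all 1-Lipschitz functions for the Euclidean norm. Then
$$W(P,Q):=\sup_{f\in\mathcal F}\Big|\int f\,dP-\int f\,dQ\Big|$$
is the 1-Wasserstein distance. For a family $\mathcal P$ of distributions, the best possible risk bound is
$$\mathcal R_N(\mathcal P):=\inf_{\widehat{\mathrm E}}\ \sup_{P\in\mathcal P}\ \mathbb E\sup_{f\in\mathcal F}\big|\widehat{\mathrm E}f-\mathrm Ef\big|,\tag{1}$$
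where $\widehat{\mathrm E}$ ranges over all estimates of the risks computed from the sample.

For generic distributions of total variance $V$ and fixed $K\ge3$, this quantity has order $\sqrt VN^{-1/K}$, and the empirical risk attains it (Dudley, 1969; Fournier and Guillin, 2015; Singh and Póczos, 2018). Faster rates are known for smooth densities (Niles-Weed and Berthet, 2022) and for graphical models with Lipschitz kernels (Bartl and Eckstein, 2025).

Zhang and Tao (2012) proposed that infinite divisibility also gives faster rates for Lipschitz losses. From the deviation inequalities of Houdré (2002), they derived risk bounds in terms of $V$ and $R$ and reported the exponent $1/1.3$ in place of $1/2$. For 1-Lipschitz losses, their derivation concerns deviations larger than $8V/R$. It does not yield a convergence rate, since the central limit theorem forces an error of order $N^{-1/2}$ for a single non-degenerate loss. So the question of a real gain remained.

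Related work addresses other settings. Neumann and Reiß (2009) estimated the generating triplet of an ID distribution. Duval *et al.* (2024) estimated its density when a Gaussian component or many small jumps make it smooth. Diakonikolas *et al.* (2016a,b) used Fourier sparsity to learn lattice-valued sums with a sample size independent of the number of summands. One can also fit a Gaussian and apply a Wasserstein central limit theorem (Zhai, 2018; Bonis, 2020), but this leaves a bias of order $R$ that does not decrease with $N$.

This paper gives, to our knowledge, the first determination of (1) for ID distributions.

- For fixed $K\ge3$, the minimax rate is $\sqrt{V/N}+RN^{-1/K}$, uniformly in $N$, $V$ and $R\le\sqrt V$, with no logarithmic factors.
- In high dimension, the non-parametric term is the solution $\rho$ of $\frac K2\ln(1+R^2/\rho^2)=\ln N$. The left side is the capacity of a Gaussian channel whose input has the size of one jump.
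- The empirical risk is suboptimal by a factor that can be as large as $N^{1/2-1/K}$.

The difficulty is that the expected number of jumps is unbounded, and the jumps may have arbitrary arithmetic structure. We show that, at any resolution, all but a bounded expected number of them admit a short description. The proof has two steps. The first adapts the use of dissociated sets and Bohr sets from additive combinatorics (Chang, 2002; Tao and Vu, 2006), and is related to Arak's method (Arak and Zaitsev, 1988). The second combines the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini *et al.*, 2015) with soft covering (Wyner, 1975).

Section 2 defines the model and Section 3 states the covering inequalities. The risk bounds are in Section 4, and Section 5 discusses the resulting rates. Section 6 contains the proofs and Section 7 concludes.

## 2 Infinitely Divisible Distributions

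By the Lévy–Khintchine theorem (Sato, 1999), an ID distribution is specified by a triplet $(a,\Sigma,\nu)$, consisting of a drift, a Gaussian component and a Lévy measure. Its total variance is
$$\mathbb E\|z-\mathbb Ez\|^2=\operatorname{tr}\Sigma+\int\|u\|^2\nu(du).$$
For a finite measure $\nu$ of mass $|\nu|$, let $\mathrm{CP}(\nu)=e^{-|\nu|}\sum_{n\ge0}\nu^{*n}/n!$ be the compound Poisson distribution. An atom of $\nu$ at the origin is allowed and has no effect. Let $B_R$ be the closed ball of radius $R$ about the origin.

**Definition 2.1** *Let $V,R,t>0$.*

- *$\mathcal I(V,R)$ consists of the ID distributions on $\mathbb R^K$ with total variance at most $V$ and*
$$\int_{\|u\|>R}e^{\|u\|/R}\,\nu(du)\le1.\tag{2}$$
- *$\mathcal I_0(V,R)$ is the subclass for which $\Sigma=0$ and $\nu$ is finite and supported in $B_R$.*
- *$\mathcal C(t,R)$ consists of the distributions $\mathrm{CP}(\nu)$ with $\nu$ supported in $B_R$ and $|\nu|\le t$.*

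Condition (2) is automatic when the jumps are bounded by $R$. It holds for some $R$ whenever $z$ has an exponential moment, so both settings of Zhang and Tao (2012) are included. We prove upper bounds for $\mathcal I$ and lower bounds for $\mathcal I_0$.

Throughout, $K\ge3$ and $N\ge2$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_k$ may depend on $k$. We write $\gamma_h$ for the density of $N(0,h^2I)$ and $\tau_up=p(\cdot-u)$.

## 3 Covering Inequalities

We cover the family of distributions, rather than the class of losses.

**Definition 3.1** *Let $d_h(P,Q)=\|(P-Q)*\gamma_h\|_1$. The entropy $\mathcal H_h(\mathcal P,\epsilon)$ is the logarithm of the least number of sets of $d_h$-diameter at most $\epsilon$ that cover $\mathcal P$.*

**Theorem 3.2** *Let $h>0$, $0<\epsilon\le1/2$ and $T\ge\max\{e^2,K,1/\epsilon,\sqrt V/h,R/h\}$, and put $H=K\ln T$. Let $\mathcal P$ consist of the members of $\mathcal I_0(V,R)$ whose mean has norm at most $Th$. Then*
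$$\mathcal H_h(\mathcal P,C\epsilon)\le CH^3+\mathcal H_h\big(\mathcal C(t_1,R),\epsilon\big),\qquad t_1=\frac{CH^8}{\epsilon^6}.\tag{3}$$
*Moreover, for every $\Lambda\in[e^2,T]$,*
$$\mathcal H_h(\mathcal P,C\epsilon)\le\Lambda^2\Big(\frac H\epsilon\Big)^C+\mathcal H_h\big(\mathcal C(t_2,R),\epsilon\big),\qquad t_2=\frac C\epsilon\Big(\frac H{\ln\Lambda}\Big)^2.\tag{4}$$

If $\Lambda$ is a fixed power of $T$, then $t_2=O(K^2/\epsilon)$, regardless of $V$, $R$ and $h$. This is what removes the logarithms from the risk bound. The remaining entropy is controlled by standard methods.

**Proposition 3.3** *For $t\ge1$, $0<\epsilon\le1/2$ and every $\alpha>0$,*
$$\mathcal H_h\big(\mathcal C(t,R),\epsilon\big)\le\Big(\frac{Kt}\epsilon\Big)^C\Big(1+\frac{5R^2}{Kh^2}\Big)^{K/2},\tag{5}$$
$$\mathcal H_h\big(\mathcal C(t,R),\epsilon\big)\le C_{K,\alpha}\Big(\frac t\epsilon\Big)^\alpha\Big(1+\frac Rh\Big)^K.\tag{6}$$

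## 4 Risk Bounds for Infinitely Divisible Distributions

Define
$$\rho=\frac R{\sqrt{N^{2/K}-1}},\qquad\text{so that}\qquad RN^{-1/K}\le\rho\le R\sqrt{\frac K{2\ln N}}.\tag{7}$$
The next two theorems are our main results.

**Theorem 4.1** *Let $0<R\le\sqrt V$. There is an ID distribution $\widehat P$, computed from $V$, $R$ and the sample, such that for all $P\in\mathcal I(V,R)$,*
$$\mathbb E\,W(\widehat P,P)\le K^C\sqrt{V/N}+C\rho.\tag{8}$$

**Theorem 4.2** *Let $0<R\le\sqrt V$. Then $\mathcal R_N(\mathcal I_0(V,R))\ge c\sqrt{V/N}$. If $N\ge K$, then also*
$$\mathcal R_N(\mathcal I_0(V,R))\ge c\min\{\sqrt V,\rho\}.\tag{9}$$

For any class of $\lambda$-Lipschitz losses, minimizing $\int f\,d\widehat P$ therefore gives expected excess risk at most $2\lambda$ times the right side of (8). No reweighting of the sample can play the role of $\widehat P$ in (8).

**Proposition 4.3** *For all $V,R>0$ and $N$, there is $P\in\mathcal I_0(V,R)$ such that $W(P,Q)\ge\sqrt VN^{-1/K}/10$ for every distribution $Q$ supported on $N$ points.*

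## 5 Asymptotic Convergence

**Corollary 5.1** *Let $0<R\le\sqrt V$ and $\mathcal I_0(V,R)\subseteq\mathcal P\subseteq\mathcal I(V,R)$.*

*(a) With constants depending only on $K$,*
$$\mathcal R_N(\mathcal P)\asymp\sqrt{V/N}+RN^{-1/K}.$$

*(b) If $K\le V/R^2\le N^{1-2/K}/K^C$, then $\mathcal R_N(\mathcal P)\asymp\rho$ with absolute constants. This has order $R\sqrt{K/\ln N}$ for $N\le e^K$, and $RN^{-1/K}$ for $N\ge e^K$.*

**Proof.** For fixed $K$, both $\rho$ and $\min\{\sqrt V,\rho\}$ have order $RN^{-1/K}$. If $N<K$, then $RN^{-1/K}\le\sqrt{KV/N}$. So (a) follows from Theorems 4.1 and 4.2. In (b), we have $N\ge K$, and (7) shows that $\rho\le\sqrt V$ and that the first term of (8) is at most $\rho$. ■

For fixed $K$, the parametric rate $\sqrt{V/N}$ is thus attainable exactly when $R/\sqrt V=O(N^{1/K-1/2})$. For $R\ge\sqrt V$, monotonicity of the classes shows that the rate is the generic one.

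As an example, let $K\ge4$ and $V=R^2N^{2/K}$. The empirical risk and the Gaussian fit both have worst-case error at least of order $R$, whereas the minimax error has order $RN^{-1/K}$.

Part (b) describes the cost of improving on the Gaussian fit in high dimension. Suppose that $V/R^2$ is at least $K$ and at most polynomial in $K$, and fix a small $\kappa>0$. Then error $\kappa R\sqrt{K/\ln K}$ is attainable with polynomially many samples, while error $\kappa R$ requires $(1/\kappa)^{\Theta(K)}$ samples.

## 6 Proofs of Main Results

### 6.1 Gaussian Smoothing and Proof of Proposition 3.3

We use the elementary inequalities
$$d_h(\delta_u,\delta_v)\le\|u-v\|/h,\qquad d_h(P*Q,P'*Q')\le d_h(P,P')+d_h(Q,Q').$$
Differentiating $\mathrm{CP}(s\nu+(1-s)\nu')$ in $s$ shows that, for every probability density $p$,
$$\|(\mathrm{CP}(\nu)-\mathrm{CP}(\nu'))*p\|_1\le\|(\nu-\nu')*p\|_1+\big||\nu|-|\nu'|\big|\le2\|(\nu-\nu')*p\|_1.\tag{10}$$
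Given $\ell>0$, put $s=\ell^2/(Kh^2)$ and $q_\ell=\gamma_{h\sqrt{1+s}}$. For $\|u\|\le\ell$, Gaussian integration gives
$$\int\frac{(\tau_u\gamma_h)^2}{q_\ell}=\Big(\frac{1+s}{\sqrt{1+2s}}\Big)^K\exp\frac{\|u\|^2}{h^2(1+2s)}\le(1+5s)^{K/2}.\tag{11}$$
The inequality uses $e^v\le1+2v$ with $v=2s/(1+2s)$.

**Proof of Proposition 3.3.** After adding mass at the origin, write $\nu=t\mu$ with $\mu$ a probability measure on $B_R$. By (10), it suffices to cover these $\mu$ with $d_h$-balls of radius $2\eta$, where $\eta=\epsilon/(8t)$.

Let $D=(1+5R^2/(Kh^2))^{K/2}$, and let $\mu_M$ be the empirical measure of $M=\lceil D/\eta^2\rceil$ draws from $\mu$. By Cauchy–Schwarz and (11),
$$\mathbb E\,d_h(\mu_M,\mu)\le M^{-1/2}\int\Big(\int\gamma_h(y-u)^2\mu(du)\Big)^{1/2}dy\le\sqrt{D/M}\le\eta.$$
Fix a realization with $d_h(\mu_M,\mu)\le\eta$, and move its atoms to an $\eta h$-net of $B_R$. The net has $n\le(1+2R/(\eta h))^K\le(3\sqrt K/\eta)^KD$ points. The number of possible outcomes has logarithm at most
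$$\ln\binom{n+M}M\le M\ln\big(e(1+n/M)\big)\le CMK\ln(3K/\eta),$$
which proves (5).

For (6), fix an integer $k>K/\alpha$. Partition $B_R$ into at most $C_{K,k}(1+R/h)^K\eta^{-K/k}$ cells of diameter at most $c_kh\eta^{1/k}$. On each cell, expand the $L^1$-valued map $u\mapsto\tau_u\gamma_h$ to order $k-1$. This puts every $\mu*\gamma_h$ within $\eta/2$ of a fixed subspace of dimension $m\le C_{K,k}(1+R/h)^K\eta^{-K/k}$. The ball of radius 2 in this subspace has an $\eta/2$-net of size $(C/\eta)^m$, and (6) follows. ■

We also need an Edgeworth expansion that requires no lower bound on the covariance. It holds in every dimension $K\ge1$. Let $\varphi_S$ be the density of $N(0,S)$.

**Lemma 6.1** *Let $P\in\mathcal I_0(V,R)$ have mean $m$ and covariance $\Omega$, and let $k\ge1$. There is a polynomial $\pi$ of degree at most $k^2-1$ such that $g=\pi\cdot\tau_m\varphi_{\Omega+h^2I}$ has integral one and*
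$$\|P*\gamma_h-g\|_1\le C_k(KR/h)^k\ln(2+V/h^2).$$

**Proof.** Assume $m=0$. Assume also $KR\le h$, since otherwise $\pi=1$ works. Put $S_s=(1-s)\Omega+h^2I$ and
$$\mathcal Dp=\int\Big(\tau_up-p+\partial_up-\tfrac12\partial_u^2p\Big)\nu(du).$$
Let $F(s)=P^{*s}*\varphi_{S_s}$. Taking Fourier transforms shows that $F^{(j)}(s)=P^{*s}*\mathcal D^j\varphi_{S_s}$. Also, $\mathcal D^j\varphi_S=(\mathcal D\varphi_{S/j})^{*j}$.

Since $\|\partial_u^i\varphi_S\|_1\le C_i\langle u,S^{-1}u\rangle^{i/2}$, we have for $S\succeq h^2I$ and $i\ge2$,
$$\int\|\partial_u^i\varphi_{S/j}\|_1\,\nu(du)\le C_{i,j}(R/h)^{i-2}\operatorname{tr}(\Omega S^{-1}).\tag{12}$$
Taylor's formula for $F$, with (12) for $i=3$, gives
$$\Big\|P*\gamma_h-\sum_{j<k}\frac{\mathcal D^j\varphi_{S_0}}{j!}\Big\|_1\le C_k\Big(\frac Rh\Big)^k\int_0^1(1-s)^{k-1}\big(\operatorname{tr}\Omega S_s^{-1}\big)^kds.$$
This has the required size, because $(1-s)\operatorname{tr}\Omega S_s^{-1}\le K$ and
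$$\int_0^1\operatorname{tr}\Omega S_s^{-1}\,ds=\ln\det(I+\Omega/h^2)\le K\ln(1+V/h^2).$$

Finally, replace $\mathcal D$ in the sum by $\mathcal D_0=\sum_{i=3}^{k+1}\frac{(-1)^i}{i!}\int\partial_u^i\,\nu(du)$. By (12), for $1\le j<k$,
$$\|(\mathcal D-\mathcal D_0)\varphi_{S_0/j}\|_1\le C_kK(R/h)^k,\qquad\|\mathcal D\varphi_{S_0/j}\|_1\le C_k.$$
So the replacement costs at most $C_kK(R/h)^k$. The resulting function has the stated form. ■

### 6.2 Proof of Theorem 3.2

By scaling, let $h=1$. Write $P\in\mathcal P$ as $Q*Q$, where $Q=\delta_b*\mathrm{CP}(\nu)$ and $\nu$ is half the Lévy measure of $P$. Set
$$p=Q*\gamma_1,\qquad\psi(\xi)=\int(1-\cos\langle\xi,u\rangle)\,\nu(du),\qquad L=12H.$$
Let $|\cdot|_{\mathbb T}$ denote the distance to $2\pi\mathbb Z$. The first lemma shows that a few frequencies control the effect of translations on $p$.

**Lemma 6.2** *There are $\xi_1,\dots,\xi_r\in T^{-3}\mathbb Z^K\cap B_L$, with $1\le r\le CH$ and $\psi(\xi_i)\le3L$, such that for all $y\in\mathbb R^K$,*
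$$\|\tau_yp-p\|_1\le C\Big(\sum_{i=1}^r|\langle\xi_i,y\rangle|_{\mathbb T}+T^{-2}\|y\|+\epsilon\Big).\tag{13}$$

**Proof.** Let $\Xi=\{\xi:\psi(\xi)+\|\xi\|^2/2\le L\}$ and $w=\sup_{\xi\in\Xi}|\langle\xi,y\rangle|_{\mathbb T}$. We first prove the Bernstein-type inequality
$$\|\tau_yp-p\|_1\le C(w+\epsilon).\tag{14}$$
We may assume $0<w\le1$. Let $\chi$ be the trapezoid function equal to 1 on $[-1,1]$ and 0 outside $[-2,2]$. On $[-\pi,\pi]$, expand
$$(e^{iv}-1)\chi(v/w)=\sum_nc_ne^{inv}.$$
Parseval's identity gives $\sum|c_n|^2\le Cw^3$ and $\sum n^2|c_n|^2\le Cw$. By Cauchy–Schwarz, splitting the first sum below at $|n|=1/w$,
$$\sum_n|c_n|\le Cw,\qquad\sum_{|n|>T^2}|c_n|\le C/T\le C\epsilon.$$

Put $g=\tau_yp-p-\sum_nc_n\tau_{ny}p$. Its Fourier transform vanishes on $\Xi$. Outside $\Xi$, it is bounded by $C|\hat p(\xi)|\le Ce^{-L/2-\|\xi\|^2/4}$. Hence $\|g\|_\infty\le Ce^{-L/2}=CT^{-6K}$.

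The density $p$ has total variance at most $2T^2$. So it has mass at most $\epsilon$ outside the cube of side $2T^2$ centered at its mean. The translates of this cube by $ny$, $|n|\le T^2$, have total volume at most $3T^{3K+2}$. The integral of $|g|$ is at most $CT^{2-3K}$ over their union and at most $C\epsilon$ over its complement. Thus $\|g\|_1\le C\epsilon$, which proves (14).

Let $\Xi'=\{\xi\in T^{-3}\mathbb Z^K\cap B_L:\psi(\xi)\le3L\}$. We have $\psi(\xi+\zeta)\le2\psi(\xi)+2\psi(\zeta)$ and $\psi(\zeta)\le T^2\|\zeta\|^2$. Hence $\Xi'$ contains nonzero points, and every point of $\Xi$ is within $T^{-2}$ of $\Xi'$.

Choose a maximal subset $\{\xi_1,\dots,\xi_r\}$ of $\Xi'$ whose subset sums are all distinct. Counting lattice points gives $2^r\le(2rLT^3+1)^K$. Since $K\ln r\le K\ln K+r/e$, this yields $r\le CH$. By maximality, every point of $\Xi'$ is a combination of the $\xi_i$ with coefficients in $\{0,\pm1\}$. Therefore $w\le\sum_i|\langle\xi_i,y\rangle|_{\mathbb T}+T^{-2}\|y\|$. ■

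**Proof of (3).** Let $\theta(u)\in(-\pi,\pi]^r$ represent $(\langle\xi_i,u\rangle)_{i\le r}$ modulo $2\pi$. Then
$$\int\|\theta\|^2d\nu\le\frac{\pi^2}2\sum_i\psi(\xi_i)\le CH^2.$$
Put $\sigma=\epsilon/H$. Split $\nu=\nu_0+\nu_1$, where $\nu_1$ is the restriction to $\{\|\theta\|>\sigma^3\}$. Then $|\nu_1|\le CH^2/\sigma^6=t_1$. Write $Q=Q_0*Q_1$, with $Q_0=\delta_b*\mathrm{CP}(\nu_0)$ and $Q_1=\mathrm{CP}(\nu_1)$.

Realize $X\sim Q_0$ as $b+\sum_jU_j$, where the $U_j$ are its jumps. Let $Y$ be $\theta(b)+\sum_j\theta(U_j)$, shifted by a fixed element of $2\pi\mathbb Z^r$ so that $\mathbb EY\in(-\pi,\pi]^r$. Then
$$Y_i\equiv\langle\xi_i,X\rangle\pmod{2\pi}.\tag{15}$$
The vector $Y$ has jumps of size at most $\sigma^3$ and total variance at most $CH^2$. Let $G$ be Gaussian with the same mean and covariance. Lemma 6.1, in dimension $r$ and with $k=1$, gives
$$d_\sigma(\operatorname{law}Y,\operatorname{law}G)\le Cr\sigma^2\ln(2+CH^2/\sigma^2)\le C\epsilon.\tag{16}$$

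Fix $\epsilon'>0$ and an optimal cover of $\mathcal C(t_1,R)$ by sets of diameter $\epsilon'$. Assign to $P$ a record consisting of:

- the list $\xi_1,\dots,\xi_r$;
- cells of diameter $\sigma$ containing $\mathbb EY$ and $(\operatorname{Cov}Y)^{1/2}$, in the Euclidean and Frobenius norms;
- a cell of diameter 1 containing $\mathbb EX$;
- a member of the cover containing $Q_1$.

Since $\|\mathbb EX\|\le T+t_1R\le T^C$, the first three items take at most $e^{CH^3}$ values.

Suppose $P$ and $P'$ have the same record. Then $G$ and $G'$ can be coupled with $\mathbb E\|G-G'\|\le2\sigma$. For the transport cost $\min\{1,\sum_i|y_i-y_i'|\}$, adding $N(0,\sigma^2I_r)$ noise costs at most $r\sigma\le C\epsilon$. By (16) and the triangle inequality, there is a coupling with
$$\mathbb E\min\Big\{1,\sum_i|Y_i-Y_i'|\Big\}\le C\epsilon.$$
Extend it to a coupling of $(X,Y)$ and $(X',Y')$. Under any coupling, $\mathbb E\|X-X'\|\le2\sqrt V+1\le3T$. By (13), (15) and the trivial bound $\|\tau_yp-p\|_1\le2$,
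$$\|(Q_0-Q_0')*p\|_1\le\mathbb E\|\tau_{X-X'}p-p\|_1\le C\epsilon.$$
Also $\|(Q_1-Q_1')*p\|_1\le\epsilon'$. Both bounds hold for $p'$ as well, because it has the same frequencies. Since $(P-P')*\gamma_1=(Q-Q')*(p+p')$, we obtain
$$\mathcal H_1(\mathcal P,C\epsilon+2\epsilon')\le CH^3+\mathcal H_1(\mathcal C(t_1,R),\epsilon').\tag{17}$$
Take $\epsilon'=\epsilon$. ■

The second lemma reduces the intensity further. Jumps that can be recognized from the sum increase its entropy, so there are few of them. All other jumps can be subsampled.

**Lemma 6.3** *Let $\nu$ be supported in $B_R$, with $|\nu|\le t$ and $t\ge1$. Let $\Lambda\ge e^2$ and $A=1+2K\ln(1+tR^2)/\ln\Lambda$. There are measures $\nu^\circ,\nu^\bullet$ on $B_R$ such that*
$$d_1\big(\mathrm{CP}(\nu),\mathrm{CP}(\nu^\circ)*\mathrm{CP}(\nu^\bullet)\big)\le6\epsilon,\qquad|\nu^\circ|\le1+A^2/\epsilon,\qquad|\nu^\bullet|\le t,$$
*and $\nu^\bullet$ is supported on at most $\lceil t\rceil\lceil(\Lambda t/\epsilon)^2\rceil$ points.*

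**Proof.** For $0\le s\le1$, let
$$q_s=\mathrm{CP}(s\nu/2)*\gamma_{1/\sqrt2},\qquad p_s=q_s*q_s,\qquad b_s(u)=\int(\tau_uq_s-\Lambda q_s)_+.$$
Convolution contracts the integral of the positive part, so $b_s(u)$ is non-increasing in $s$.

Since $\partial_sq_s=\frac12\int(\tau_uq_s-q_s)\,\nu(du)$,
$$\frac d{ds}\Big(-\int q_s\ln q_s\Big)=\frac12\int\mathrm{KL}(\tau_uq_s\,\|\,q_s)\,\nu(du).$$
The differentiation is valid because $e^{-t}\gamma_{1/\sqrt2}\le q_s\le1$, so $|\ln q_s|$ grows at most quadratically. Gaussians maximize entropy for a given variance, so the entropy increases on $[0,1]$ by at most $\frac K2\ln(1+tR^2)$.

In the formula $\mathrm{KL}(f\|g)=\int(f\ln(f/g)-f+g)$, the integrand is non-negative, and it is at least $(\ln\Lambda-1)f$ where $f>\Lambda g$. Hence $\mathrm{KL}(\tau_uq_s\|q_s)\ge\frac12b_s(u)\ln\Lambda$, and
$$\int_0^1\!\!\int b_s\,d\nu\,ds\le A.\tag{18}$$

Write $\tau_uq_s=g+v$ with $g=\min\{\tau_uq_s,\Lambda q_s\}$, and put $v'=\tau_{-u}v\le q_s$. Then
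$$\tau_up_s=g*q_s+v'*g+v'*v\le2\Lambda p_s+v'*v.$$
Therefore
$$\int(\tau_up_s-2\Lambda p_s)_+\le b_s(u)^2.\tag{19}$$

Let $n=\lceil t\rceil$ and $M=\lceil(\Lambda t/\epsilon)^2\rceil$. For $1\le i<n$, let $\mu_i$ be the restriction of $\nu$ to $\{b_{i/n}\le\epsilon/A\}$. Let $\mu_i'$ place mass $|\mu_i|/M$ at each of $M$ independent draws from $\mu_i/|\mu_i|$, with $\mu_i'=0$ if $\mu_i=0$.

Split $\tau_up_{i/n}$ into its minimum with $2\Lambda p_{i/n}$ and the remainder. For random $u$, the first part has standard deviation at most $\Lambda p_{i/n}(y)$ at each point $y$. The remainder is controlled by (19). Hence
$$\mathbb E\|(\mu_i-\mu_i')*p_{i/n}\|_1\le\frac{\Lambda t}{\sqrt M}+2\int b_{i/n}^2\,d\mu_i\le\epsilon+\frac{2\epsilon}A\int b_{i/n}\,d\nu.\tag{20}$$
Fix realizations that satisfy these bounds, and define
$$\nu^\bullet=\frac1n\sum_{i=1}^{n-1}\mu_i',\qquad\nu^\circ=\frac\nu n+\frac1n\sum_{i=1}^{n-1}(\nu-\mu_i).$$
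By monotonicity and (18), $\frac1n\sum_i\int b_{i/n}\,d\nu\le A$. Markov's inequality then gives $|\nu^\circ|\le1+A^2/\epsilon$.

Write $\mathrm{CP}(\nu)$ as a convolution of $n$ factors $\mathrm{CP}(\nu/n)$, numbered $0,\dots,n-1$. In the order $i=n-1,\dots,1$, replace factor $i$ by $\mathrm{CP}((\nu-\mu_i+\mu_i')/n)$. At step $i$, the factors $0,\dots,i-1$ and $\gamma_1$ convolve to $p_{i/n}$. By (10) and (20), the total cost is at most $6\epsilon$. ■

**Proof of (4).** Apply Lemma 6.3 with $t=t_1\le T^C$. Then $A\le CH/\ln\Lambda$, so $|\nu^\circ|\le t_2$. The number of atoms of $\nu^\bullet$ is at most $m:=\lceil t_1\rceil\lceil(\Lambda t_1/\epsilon)^2\rceil$, and $m\le\Lambda^2(H/\epsilon)^C\le T^C$. Round the locations to accuracy $\epsilon/t_1$ and the weights to accuracy $\epsilon/m$. By (10) this costs $C\epsilon$, and there are at most $e^{CmH}$ outcomes. Thus
$$\mathcal H_1(\mathcal C(t_1,R),C\epsilon)\le CmH+\mathcal H_1(\mathcal C(t_2,R),\epsilon).$$
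Combine this with (17). ■

### 6.3 Proof of Theorem 4.1

We estimate $P*\gamma_h$ at each dyadic scale $h$, using the minimum distance method of Yatracos (1985). Two published facts are needed.

1. For a class of sets of VC dimension at most $v$, with $v\ge1$, the expected uniform deviation of the empirical measure is at most $C\sqrt{v/N}$ (Devroye and Lugosi, 2001, Chapters 3–4).
2. Suppose that membership in a family of sets with $w$ real parameters can be decided by $n$ arithmetic operations, exponentials and comparisons. Then its VC dimension is at most $n^2w(w+19\log_2(9w))$. This is the Karpinski–Macintyre bound (Anthony and Bartlett, 1999, Theorem 8.14).

**Lemma 6.4** *Let $\mathcal G$ be a family of integrable functions with integral one, and suppose that the sets $\{g>g'\}$, $g,g'\in\mathcal G$, have VC dimension at most $v$, with $v\ge1$. Suppose that $P*\gamma_h$ is within $L^1$-distance $\epsilon$ of a member of $\mathcal G$ for every $P\in\mathcal Q$. Then some $\mathcal Q$-valued estimator satisfies*
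$$\sup_{P\in\mathcal Q}\mathbb E\,d_h(\widetilde P,P)\le C\big(\epsilon+\sqrt{v/N}\big).$$

**Proof.** Let $[\mu]=\sup_{g,g'}|\int_{g>g'}\mu*\gamma_h|$. Since $\|g-g'\|_1=2\int_{g>g'}(g-g')$, we have $d_h(P,Q)\le2[P-Q]+6\epsilon$ on $\mathcal Q$. Choose $\widetilde P$ to minimize $[Q-P_N]$, up to $N^{-1/2}$, over a countable $d_h$-dense subset of $\mathcal Q$. Adding independent Gaussian noise to the samples and using Jensen's inequality and the first fact gives $\mathbb E[P_N-P]\le C\sqrt{v/N}$. The triangle inequality finishes the argument. ■

**Lemma 6.5** *There are absolute constants $x_0,C_0$ with the following property. Suppose that $N\ge K^{C_0}$ and $\sqrt V/N\le R\le\sqrt V$. Let $h=x\rho/\sqrt K$, where $x\ge x_0$ and $h\le10K\sqrt V$. Then some estimator $\widetilde P_h$ satisfies*
$$\sup_{P\in\mathcal I(V,R)}\mathbb E\,d_h(\widetilde P_h,P)\le Cx^{-21/20}+K^C/\sqrt N.$$

**Proof.** *Reductions.* Subtract $z_1$ from the other samples and condition on it. Except with probability $N^{-2}$, the shifted distribution has a mean of norm at most $N\sqrt V$. Since $d_h\le2$, it suffices to treat such distributions, using $N-1$ samples.

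Put $\epsilon=x^{-21/20}$ and $R'=R\ln(1/\epsilon)\le2R\ln x$. By (2), deleting the jumps larger than $R'$ costs at most $2\epsilon$ in $d_h$ and moves the mean by at most $R$. Next delete the compensated jumps smaller than $\eta$, and replace the Gaussian component by independent centered Poisson components with step $\eta$ and the same covariance. As $\eta\to0$, these distributions converge weakly, and hence in $d_h$. So $P$ is within $3\epsilon$ of a member of $\mathcal I_0(V,R')$ whose mean has norm at most $(N+1)\sqrt V$.

By (7), $\rho\ge\sqrt VN^{-4/3}$. For large $C_0$ it follows that $x\le N^2$ and $\sqrt V/h\le N^2$. Also
$$R'/h\le2\sqrt K\,N^{1/K}(\ln x)/x.\tag{21}$$
Thus Theorem 3.2 applies with $R'$ in place of $R$, $T=N^4$ and $\Lambda=N^{1/4}$. Here $H=4K\ln N$ and $t_2=CK^2/\epsilon$. Write $\mathcal H$ for the left side of (3) and (4), with the larger of the two constants. A finite family $\mathcal G$ generates at most $|\mathcal G|^2$ sets, so by Lemma 6.4 we are done whenever
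$$\mathcal H\le CN\epsilon^2=CNx^{-21/10}.\tag{22}$$

By (4) and (5), for an absolute constant $C_1\ge1$,
$$\mathcal H\le\sqrt N(Kx\ln N)^{C_1}+(Kx)^{C_1}D,\qquad D=\big(1+\beta(N^{2/K}-1)\big)^{K/2},\tag{23}$$
where $\beta=20(\ln x)^2/x^2$. Choose $x_0\ge3$ so that $\beta\le1/(2x)$ for $x\ge x_0$. Put $b=1/(4C_1+12)$ and $K_0=2/b$. For large $C_0$ we have $(K\ln N)^{C_1}\le N^{1/4}$, and therefore
$$\sqrt N(Kx\ln N)^{C_1}\le Nx^{-3}\qquad\text{if }x\le N^b.\tag{24}$$

*Case 1: $K\ge K_0$ and $x\le N^b$.* For $y\ge1$ and $\beta\le1/3$,
$$1+\beta(y-1)\le\max\{\sqrt y,\,2\beta y\}.$$
Indeed, the first bound holds if $\beta(\sqrt y+1)\le1$, and otherwise $\sqrt y>2$ and $\beta y>1$. Hence $D\le\max\{\sqrt N,Nx^{-K/2}\}$. Since $K^{C_1}x^{C_1+3-K/2}\le K^{C_1}2^{-K/4}\le C$, inequalities (23) and (24) give $\mathcal H\le CNx^{-3}$.

*Case 2: $K<K_0$ and $x\le N^{4/9}$.* Constants depending on $K$ are now absolute. If $x\le N^b$, use (4) and (24). If $x>N^b$, then $H\le C\ln x$, and we use (3). In both cases the relevant intensity satisfies $t_i/\epsilon\le x^C$. Applying (6) with a small $\alpha$, together with (21) and $K\ge3$, we get
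$$\mathcal H\le Nx^{-3}+Cx^{1/10}\big(1+Nx^{-5/2}\big).$$
This implies (22), because $x^{11/5}\le N$.

*Case 3: all remaining $x$.* Now $x>N^b$ and $N^{1/K}\le x^{3/4}$. For large $C_0$, also $K^8\le x^{1/10}$. By (21), the error in Lemma 6.1 with $k=5$ is at most
$$CK^8x^{-5/4}(\ln x)^6\le C\epsilon.$$
Let $\mathcal G$ consist of the functions of integral one that are a Gaussian density times a polynomial of degree at most 24. By the second fact, Lemma 6.4 applies with $v\le K^C$. ■

At the largest scale the empirical distribution suffices, by an argument of the type used by Goldfeld *et al.* (2020).

**Lemma 6.6** *If $P\in\mathcal I(V,R)$, $R\le\sqrt V$ and $5K\sqrt V\le h\le10K\sqrt V$, then*
$$\mathbb E\,W(P_N*\gamma_h,P*\gamma_h)\le CK^2\sqrt{V/N}.$$

**Proof.** Center $P$. We have $e^y-1-y\le y^2$ for $|y|\le1$, and $e^y-1-y\le e^{|y|}$ for all $y$. By (2), each coordinate therefore satisfies $\mathbb Ee^{\pm z^{(i)}/\sqrt V}\le e^2$. With $\ell=2\sqrt{KV}$, the shell $A_m=\{(m-1)\ell\le\|z\|<m\ell\}$ has probability at most $2Ke^{4-2m}$.

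Since $\ln(1+y^2)\le2y$ for $y\ge0$, the bound (11) at radius $m\ell$ is at most $e^m$. We may normalize $f\in\mathcal F$ so that $|f(y)|\le\|y\|$. Cauchy–Schwarz with weight $q_{m\ell}$ then bounds the expectation by
$$N^{-1/2}\sum_{m\ge1}\int\|y\|\Big(\int_{A_m}\gamma_h(y-z)^2dP(z)\Big)^{1/2}dy\le N^{-1/2}\sum_{m\ge1}\Big(P(A_m)\,e^m\,(Kh^2+m^2\ell^2)\Big)^{1/2}.$$
The right side is at most $CK^2\sqrt{V/N}$. ■

**Proof of Theorem 4.1.** If $N<K^{C_0}$, take $\widehat P=\delta_{z_1}$, whose expected error is at most $\sqrt{2V}$. Assume now that $N\ge K^{C_0}$. We may also assume $R\ge\sqrt V/N$: raising $R$ to this value enlarges the class, and the resulting $\rho$ is at most $\sqrt{KV/N}$.

Let $h_j=2^jx_0\rho/\sqrt K$. By (7), $h_0\le\sqrt V$ when $C_0$ is large. Choose $J$ with $5K\sqrt V\le h_J<10K\sqrt V$. For $f\in\mathcal F$,
$$f*\gamma_h-f*\gamma_{2h}=(f-f*\gamma_{\sqrt3h})*\gamma_h,\qquad\|f-f*\gamma_{\sqrt3h}\|_\infty\le\sqrt{3K}\,h.$$
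Telescoping gives
$$W(P,Q)\le2x_0\rho+\sum_{j<J}\sqrt{3K}\,h_j\,d_{h_j}(P,Q)+W(P*\gamma_{h_J},Q*\gamma_{h_J}).\tag{25}$$
Using the estimators of Lemma 6.5, define
$$\Phi(Q)=\sum_{j<J}\sqrt{3K}\,h_j\,d_{h_j}(Q,\widetilde P_{h_j})+W(Q*\gamma_{h_J},P_N*\gamma_{h_J}).$$
This function is $W$-continuous. Let $\widehat P$ minimize it, up to $\rho$, over a countable $W$-dense subset of $\mathcal I(V,R)$. By (25) and the triangle inequality, $W(\widehat P,P)\le(2x_0+1)\rho+2\Phi(P)$. Lemmas 6.5 and 6.6 give
$$\mathbb E\,\Phi(P)\le C\rho\sum_{j\ge0}(2^jx_0)^{-1/20}+\frac{K^Ch_J}{\sqrt N}+CK^2\sqrt{\frac VN},$$
and (8) follows. ■

### 6.4 Proofs of Theorem 4.2 and Proposition 4.3

We use that a ball of radius $r$ has volume at most $(2\pi e/K)^{K/2}r^K$.

**Proof of Theorem 4.2.** Let $t=V/R^2$ and $t'=t-\frac12\sqrt{t/N}$. The means of $\mathrm{CP}(t\delta_{Re_1})$ and $\mathrm{CP}(t'\delta_{Re_1})$ differ by $\frac12\sqrt{V/N}$. The $\chi^2$-divergence of $N$ samples from the second, relative to the first, is $e^{1/4}-1$. Le Cam's two-point bound gives the first assertion.

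For (9), set
$$k=\max\Big\{1,\Big\lfloor\min\Big\{\frac V{R^2},\frac K{\ln N}\Big\}\Big\rfloor\Big\},\qquad c_0=\inf_{j\in\mathbb N}\Pr\{j/2\le\mathrm{Poisson}(j)\le j\}.$$
The central limit theorem shows that $c_0>0$. Let $M=\lceil4k^2N/c_0\rceil$, and draw $U_1,\dots,U_M$ independently and uniformly from $[-R/\sqrt K,R/\sqrt K]^K$. Then
$$P=\mathrm{CP}\Big(\frac kM\sum_{j=1}^M\delta_{U_j}\Big)\in\mathcal I_0(V,R).$$

Write the samples as $z_i=\sum_jn_{ij}U_j$, with independent $\mathrm{Poisson}(k/M)$ counts. Call $j$ *seen* if $n_{ij}>0$ for some $i$. Define $U'$ by keeping the seen points and redrawing the others, and let $P'$ be the corresponding distribution. The pairs (sample, $P$) and (sample, $P'$) have the same law. By the triangle inequality,
$$\mathcal R_N(\mathcal I_0(V,R))\ge\tfrac12\,\mathbb E\,W(P,P').$$

Let $\mathcal S$ be the set of sums of at most $k$ of the points $U_j'$, with repetition allowed. Then $|\mathcal S|\le(M+1)^k$. Put
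$$r=\frac{c_0}{44}R\sqrt k\,(M+1)^{-k/K},\qquad f=\big(r-\operatorname{dist}(\cdot,\mathcal S)\big)_+\in\mathcal F.$$
Clearly $\int f\,dP'\ge r\Pr\{\mathrm{Poisson}(k)\le k\}$.

Take a fresh draw $z=\sum_jn_jU_j$ from $P$. It uses a seen index with probability at most $k^2N/M\le c_0/4$. Condition on all counts and on $U'$, and suppose that no seen index is used and $\sum_jn_j\ge k/2$. The coordinates of $z$ are then independent and log-concave, with variance at least $kR^2/(6K)$. A log-concave density on the line is bounded by the reciprocal of its standard deviation. So the conditional probability that $\operatorname{dist}(z,\mathcal S)<r$ is at most
$$(M+1)^k\Big(\frac{12\pi e\,r^2}{kR^2}\Big)^{K/2}\le\frac{c_0}4.$$
Hence $\mathbb E\int f\,dP\le r(\Pr\{\mathrm{Poisson}(k)<k/2\}+c_0/2)$, and $\mathbb E\,W(P,P')\ge c_0r/2$.

If $\ln N\le K$, then $k\le K/\ln N\le N$, so $(M+1)^{k/K}\le(CN^3)^{1/\ln N}\le C$. By (7), $r\ge cR\sqrt k\ge c\min\{\sqrt V,\rho\}$. If $\ln N>K$, then $k=1$ and $r\ge cRN^{-1/K}\ge c\rho$. ■

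**Proof of Proposition 4.3.** Let $G=N(0,(V/K)I)$ and $r=\sqrt VN^{-1/K}/4$. Any $N$ balls of radius $r$ have total $G$-mass at most $(e/16)^{K/2}\le1/2$. Thus $W(G,Q)\ge r/2$ for every $N$-point distribution $Q$. Products of centered Poisson distributions with step $\eta\le R$ and coordinate variance $V/K$ lie in $\mathcal I_0(V,R)$. They converge to $G$ in $W$ as $\eta\to0$, so a small $\eta$ gives the claim. ■

## 7 Conclusion

Infinite divisibility improves the risk bound for Lipschitz losses, provided that the empirical risk is replaced by a different estimate. In every fixed dimension $K\ge3$, the generic rate $\sqrt VN^{-1/K}$ becomes $\sqrt{V/N}+RN^{-1/K}$, and this is optimal. In high dimension, the non-parametric term is $R/\sqrt{N^{2/K}-1}$ up to absolute constants.

The result is statistical: the estimator uses $V$ and $R$, and we do not claim that it can be computed efficiently. We have also not determined the best dependence on $K$ in the parametric term.

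## References

Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

Arak, T. and Zaitsev, A. (1988). Uniform limit theorems for sums of independent random variables. *Proc. Steklov Inst. Math.* 174.

Bartl, D. and Eckstein, S. (2025). Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.

Benjamini, I., Duminil-Copin, H., Kozma, G. and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.* 43.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Math. J.* 113.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

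Diakonikolas, I., Kane, D. and Stewart, A. (2016a). Optimal learning via the Fourier transform for sums of independent integer random variables. arXiv:1505.00662.

Diakonikolas, I., Kane, D. and Stewart, A. (2016b). The Fourier transform of Poisson multinomial distributions and its algorithmic applications. arXiv:1511.03592.

Dudley, R. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

Duval, C., Jalal, T. and Mariucci, E. (2024). Adaptive minimax estimation for discretely observed Lévy processes. arXiv:2411.00253.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.

Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inform. Theory* 66.

Houdré, C. (2002). Remarks on deviation inequalities for functions of infinitely divisible random vectors. *Ann. Probab.* 30.

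Kaimanovich, V. and Vershik, A. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11.

Neumann, M. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15.

Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

Singh, S. and Póczos, B. (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

Tao, T. and Vu, V. (2006). *Additive Combinatorics.* Cambridge University Press.

Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

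Zhang, C. and Tao, D. (2012). Risk bounds for infinitely divisible distribution. arXiv, February 2012.
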